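# One Parameter per Shape: Independence of Geometric Quantile Functions of Moment-Determinate Laws in Infinite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much variation in the conditional law of a functional response a geometric quantile regression can express. We consider laws on an infinite-dimensional separable Hilbert space that are not supported on a line, have all moments finite, and have moment-determinate projections. Two laws have the same shape if they differ by a shift and a positive scalar factor. We prove that the geometric quantile functions of laws with distinct shapes are linearly independent, even after projection on any single direction. For atomless laws this holds on every nonempty open set of indices. We also prove a nonlinear version. Given finitely many laws, for all but finitely many directions, any closed smooth submanifold containing the vector of projected quantiles at every index has dimension at least the number of shapes. For the stated class of laws, these results characterize the finite-basis models that are correct at all indices, restrict what nonlinear and spline links can achieve, and show that an average of quantile functions determines the shape of each summand.

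## 1 Introduction

Quantile regression is used because a predictor may change the shape of the response distribution. For a scalar response, even a linear model can describe a continuum of shapes, since its slope can vary with the quantile level (Yang and Tokdar, 2017). Geometric quantiles (Chaudhuri, 1996) have been used to extend the method to multivariate and functional responses (Chakraborty, 2003; Chowdhury and Chaudhuri, 2019).

Li, Wan, Yu and Zhou (n.d.) model the conditional geometric quantile with index $\tau$ by

$$Q_{Y|X=x}(\tau)=\sum_i f_i\big(\langle\theta_i(\tau),x\rangle\big)\,\phi_i^{(Y)}. \tag{1.1}$$

Section S5 of their supplement asks what happens when the links $f_i$ are misspecified, and proposes estimating them by B-splines. Its examples add an independent error to a regression function, so the conditional shape never changes. This raises a more basic question: can any choice of links or basis functions describe a shape that does change?

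Under the assumptions of Section 2, we show that each additional shape costs one additional parameter, already in a single score $\langle Q_{Y|X=x}(\tau),e\rangle$. In particular, if the conditional law varies continuously over a convex design, a finite basis can be correct at all indices only for a location model with a scalar scale factor. The shapes are otherwise arbitrary, and may agree in their moments up to any prescribed order.

The proof expands the quantile function near the boundary of the index ball and continues the expansion formally to the ellipsoid $\langle u,\Sigma u\rangle=\operatorname{tr}\Sigma$, where $\Sigma$ is the covariance operator. There every law has a branch point. Its position identifies the shape up to reflection, and this prevents cancellation between different shapes.

This paper is organized as follows. Section 2 gives the assumptions. Section 3 states the theorems, and Section 4 their statistical consequences. Section 5 compares them with existing results. Section 6 proves the key lemmas. Sections 7 and 8 prove the theorems and the corollaries.

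## 2 Preliminaries

### 2.1 Assumptions

Let $\mathcal H$ be a real, separable, infinite-dimensional Hilbert space with open unit ball $\mathbb B$. Let $\mathcal P$ be the set of laws of random elements $Y\in\mathcal H$ satisfying the following.

**Assumption $A_1$.** The law of $Y$ is not supported on a line.

**Assumption $A_2$.** $\mathbb E\|Y\|^k<\infty$ for all $k$, and the law of every $\langle u,Y\rangle$ is determined by its moments.

Assumption $A_2$ holds whenever $\mathbb Ee^{c\|Y\|}<\infty$ for some $c>0$. It therefore covers Gaussian processes, bounded random curves and empirical measures.

Two laws *have the same moments of order $k$* if $\mathbb E\langle u,Y\rangle^k$ agrees for all $u$. By polarization and dominated convergence, they then give the same expectation to every product of factors $\langle w,Y\rangle$ and $\|Y\|^2$ of total degree $k$. By the Cramér–Wold theorem, distinct members of $\mathcal P$ differ in their moments of some order.

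### 2.2 Geometric Quantiles and Shapes

For $P\in\mathcal P$ and $\tau\in\mathbb B$, the geometric quantile is

$$Q_P(\tau)=\arg\min_{y\in\mathcal H}\{\mathbb E\|y-Y\|-\langle\tau,y\rangle\}.$$

The objective is coercive and strictly convex, so the minimizer exists and is unique (Chakraborty and Chaudhuri, 2014).

For $a\in\mathcal H$ and $b>0$, the laws of $Y$ and $a+bY$ have the same *shape*, and the latter has quantile function $a+bQ_P$. Each shape contains exactly one *standardized* law, with $\mathbb EY=0$ and $\mathbb E\|Y\|^2=1$. We write $P^-$ for the law of $-Y$.

A set of indices $U$ is *admissible* for a family of laws if $U=\mathbb B$, or if all the laws are atomless and $U$ is a nonempty open subset of $\mathbb B$. The distinction is needed because an atom makes $Q_P$ constant on a ball.

## 3 Independence of Geometric Quantile Functions

**Theorem 1.** *Let $P_1,\dots,P_J\in\mathcal P$ have pairwise distinct shapes, let $U$ be admissible, and let $e\in\mathcal H$ be any unit vector. Then the functions*

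$$1,\ \langle Q_{P_1}(\cdot),e\rangle,\ \dots,\ \langle Q_{P_J}(\cdot),e\rangle$$

*are linearly independent on $U$.*

A regular nonlinear model with $m$ parameters, evaluated at $J$ design points, is an $m$-dimensional submanifold of $\mathbb R^J$. The next theorem bounds $m$ from below, however the parameters depend on $\tau$. Submanifolds are embedded and have no boundary.

**Theorem 2.** *Let $P_1,\dots,P_J\in\mathcal P$ have means $\mu_1,\dots,\mu_J$ and exactly $K$ distinct shapes. Put*

$$\mathbf y(\tau)=\big(\langle Q_{P_j}(\tau),e\rangle\big)_{j\le J},\qquad \boldsymbol\mu=\big(\langle\mu_j,e\rangle\big)_{j\le J}.$$

*The following hold for all but finitely many unit vectors $e$.*

*(a) Every $C^\infty$ submanifold of $\mathbb R^J$ containing $\mathbf y(\mathbb B)$ and $\boldsymbol\mu$ has dimension at least $K$. The point $\boldsymbol\mu$ lies in the closure of $\mathbf y(\mathbb B)$, so the condition on $\boldsymbol\mu$ is automatic if the submanifold is a closed subset of $\mathbb R^J$.*

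*(b) If the laws are atomless and $U\subset\mathbb B$ is nonempty and open, every closed real-analytic submanifold containing $\mathbf y(U)$ has dimension at least $K$.*

The bound is exact: by equivariance, $\mathbf y(\mathbb B)$ lies in an affine subspace of dimension $K$.

**Remark 1.** Both theorems fail in $\mathbb R^3$. Let $p$ be a smooth, compactly supported density that is positive on an open ball $O$, and put $G(y)=\int\|y-w\|p(w)\,dw$. Then $\Delta^2G=-8\pi p$, a case of the inversion formula of Konen (2025), and $Q=\nabla G^*$, where $G^*$ is the convex conjugate.

Take a nonzero $g\in C_c^\infty(\nabla G(O))$. For small real $x$, the function $k_x=(G^*+xg)^*-G$ is supported in a fixed compact subset of $O$ and is $O(|x|)$ in $C^4$. Hence $p-\Delta^2k_x/(8\pi)$ is a density with quantile function $Q+x\nabla g$. These functions agree near the unit sphere but not everywhere. A model affine in $x$ thus contains a continuum of shapes.

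## 4 Link Function Misspecification and Distributed Averaging

### 4.1 Correctly Specified Finite-Basis Models

Let $P_x\in\mathcal P$ be the law of $Y$ given $X=x$, for $x$ in a set $\mathcal X$. Write $\mu(x)$ for its mean and $b(x)^2$ for the trace of its covariance operator. Put $Q_e(\tau\mid x)=\langle Q_{P_x}(\tau),e\rangle$. A *shape class* is a maximal subset of $\mathcal X$ on which the shape of $P_x$ is constant.

**Corollary 1.** *Let $e$ be a unit vector, $U$ an admissible set, and $\mathcal V$ a finite-dimensional space of real functions on $\mathcal X$. Then $Q_e(\tau\mid\cdot)\in\mathcal V$ for all $\tau\in U$ if and only if $\mathcal V$ contains $\langle\mu(\cdot),e\rangle$ and contains $b\,\mathbb I_C$ for every shape class $C$. In that case there are at most $\dim\mathcal V$ shapes.*

### 4.2 Nonlinear and Spline Links

**Corollary 2.** *Let $\mathcal X$ be a convex subset of a Hilbert space with $0\in\mathcal X$, and let $x\mapsto P_x\in\mathcal P$ be continuous for weak convergence of laws. Suppose that one of the following holds.*

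*(i) For one unit vector $e$, the functions $Q_e(\tau\mid\cdot)$, with $\tau$ in an admissible set, span a finite-dimensional space.*

*(ii) For infinitely many unit vectors $e$ and all $\tau\in\mathbb B$,*
$$Q_e(\tau\mid x)=\alpha_e(\tau)+f_e(\langle\theta_e(\tau),x\rangle).$$
*Here $f_e\in C^\infty(\mathbb R)$ has nowhere vanishing derivative, and either $f_e$ is onto $\mathbb R$ or $\theta_e$ is bounded.*

*(iii) The laws are atomless and, for one unit vector $e$ and each $\tau$ in a non-meagre subset of $\mathbb B$, the function $Q_e(\tau\mid\cdot)$ is piecewise polynomial with finitely many pieces on every segment. The degrees and knots may depend on $\tau$.*

*Then there is one random element $\mathcal E$ such that $P_x$ is the law of $\mu(x)+b(x)\mathcal E$ for every $x\in\mathcal X$.*

Case (ii) is model (1.1) with a free intercept and links of the stated kind. Case (iii) includes its B-spline extension. Suppose, for example, that the laws are atomless and that the predictor changes a correlation, or the skewness of one score. Then at every individual index outside a meagre set, each finite spline model is misspecified, whatever its degree and knots.

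### 4.3 Averages of Local Quantile Functions

**Corollary 3.** *Suppose that $\sum_kw_kQ_{P_k}=\sum_lw'_lQ_{P'_l}$ on an admissible set, where the sums are finite, the weights are positive and all laws belong to $\mathcal P$. Then the same shapes occur on both sides. In particular, $\sum_kw_kQ_{P_k}$ is the quantile function of a member of $\mathcal P$ if and only if all $P_k$ have one shape.*

If each machine in a distributed system holds a non-collinear sample, the average of the local empirical quantile functions on $\mathbb B$ therefore determines the collection of local empirical laws, up to their order, multiplicities, locations and scales.

## 5 Differences Between the Present and Existing Results

Koltchinskii (1997) proved that the geometric quantile function determines a law on $\mathbb R^d$. González-Sanz and Konen (2026) established the corresponding characterization in Hilbert spaces. These are the closest results known to us, and they need no moment assumption. They concern an equality between two whole quantile functions. Theorem 1 assumes $A_2$, but treats relations with any number of terms, uses one projection, and for atomless laws needs only a small ball of indices. Theorem 2 treats nonlinear relations. The passage from linear independence to Corollary 3 parallels the criterion of Yakowitz and Spragins (1968) for finite mixtures.

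Girard and Stupfler (2017) found that extreme geometric quantiles in $\mathbb R^d$ are governed by $\operatorname{tr}\Sigma-\langle u,\Sigma u\rangle$. Singha, Kratz and Vadlamani (2026) obtained the next term. Lemma 2 is an all-order expansion of this kind. The main new steps are Lemmas 3 and 4, which analyze its coefficients where the leading term vanishes.

Two devices used below are classical. One lets an orthonormal sequence act as an extra coordinate. The other proves independence of algebraic functions by separating their branch points.

We prove nothing for laws violating $A_2$, and give no rate for the approximation error of a growing sieve. The results do not conflict with the convergence theorems of Li et al. (n.d.), which assume correct specification at a fixed index. They limit how widely that assumption can hold.

## 6 Technical Lemmas

### 6.1 Adding One Coordinate

Regard $P\in\mathcal P$ as a law on $\mathcal H\times\{0\}\subset\mathcal H\oplus\mathbb R$. Its quantile with index $(u,v)$ is the unique minimizer of

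$$\bar L(y,h)=\mathbb E(\|y-Y\|^2+h^2)^{1/2}-\langle u,y\rangle-vh .$$

Write $\bar Q_P(u,v)$ for the $\mathcal H$-component of this minimizer, so that $\bar Q_P(u,0)=Q_P(u)$. Put

$$\mathbb B^+=\{(u,v):v>0,\ \|u\|^2+v^2<1\}.$$

**Lemma 1.** *(a) Suppose $\tau_n\to u$ weakly, $\|\tau_n-u\|\to v$, and $\|u\|^2+v^2<1$. Then $Q_P(\tau_n)\to\bar Q_P(u,v)$ weakly.*

*(b) If $P$ is atomless, then $\bar Q_P$ is real-analytic on $\mathbb B^+$.*

*Proof.* (a) Let $L_n(y)=\mathbb E\|y-Y\|-\langle\tau_n,y\rangle$, let $y_n=Q_P(\tau_n)$, and let $(\bar y,\bar h)$ minimize $\bar L$. Evaluate $L_n$ at $\bar y+\bar h(\tau_n-u)/v$, or at $\bar y$ if $v=0$. Dominated convergence gives $\limsup L_n(y_n)\le\min\bar L$.

The sequence $y_n$ is bounded, because $(1-\|\tau_n\|)\|y_n\|\le2\mathbb E\|Y\|$. Take any subsequence along which $y_n\to y$ weakly and $\|y_n-y\|\to h$. Along it,

$$\|y_n-Y\|^2\to\|y-Y\|^2+h^2,\qquad \limsup\langle\tau_n,y_n\rangle\le\langle u,y\rangle+vh .$$

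Thus $\bar L(y,h)\le\liminf L_n(y_n)$, and uniqueness gives $y=\bar y$.

(b) Without atoms, $\partial_h\bar L(y,0)=-v<0$, so the minimizer has $h>0$. At a point $w=(y,h)$ with $h>0$, put $\rho=\|w-Y\|\ge h$. A complex perturbation of $w$ of norm less than $h/4$ changes the bilinear square of $w-Y$ by at most $9\rho^2/16$. Hence $\bar L$ is analytic on $\{h>0\}$.

Its Hessian is $aI-C$, where $a=\mathbb E\rho^{-1}$ and $C=\mathbb E[\rho^{-3}(w-Y)\otimes(w-Y)]$. The operator $C$ is nonnegative, has trace $a$, and has rank at least two. So $\|C\|<a$, and the analytic inverse function theorem applies. □

Taking $v=0$ in (a) shows that every score of $Q_P$ is continuous. Taking $\tau_n=u+v\psi_n$, with $(\psi_n)$ orthonormal, gives a further consequence. Define $\bar{\mathbf y}$ like $\mathbf y$, with $\bar Q$ in place of $Q$. If $U\subset\mathbb B$ contains the open ball with centre $\tau_0$ and radius $r$, then

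$$\bar{\mathbf y}(u,v)\in\overline{\mathbf y(U)}\quad\text{whenever } v>0 \text{ and }\|u-\tau_0\|^2+v^2<r^2. \tag{6.1}$$

### 6.2 Expansion of Extreme Quantiles

Let $P\in\mathcal P$ be standardized, with covariance operator $\Sigma$. Then $\operatorname{tr}\Sigma=1$, and $\Sigma$ has rank at least two. Put

$$\sigma(u)=\langle u,\Sigma u\rangle,\qquad \mathcal C=\{u:\sigma(u)=1\},\qquad Z=\langle u,Y\rangle,\qquad N=\|Y\|^2 .$$

Define $p_k(u,Y)$ by $(1-2zZ+z^2N)^{1/2}=\sum_kp_kz^k$.

**Lemma 2.** *There are $C^\infty$ maps $S(u,z)\in\mathbb R$ and $M(u,z)\in\mathcal H$ near $(0,0)$ such that, for $z>0$,*

$$\bar Q_P\Big(u,\sqrt{1-\|u\|^2-S(u,z)}\Big)=\frac uz+M(u,z). \tag{6.2}$$

*Their Taylor series in $z$ are $\sum_{k\ge2}S_k(u)z^k$ and $\sum_{k\ge1}M_k(u)z^k$. The coefficients are continuous polynomials in $u$, and have the following properties.*

*(a) $S_2=1-\sigma$, $\ S_k(-u)=(-1)^kS_k(u)$, and $S_k^{P^-}=(-1)^kS_k^P$.*

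*(b) If standardized laws $P,P'$ have the same moments of all orders below $k$, then $S_l^P=S_l^{P'}$ for $l<k$, and*
$$S_k^P(u)-S_k^{P'}(u)=2(k-1)\int p_k(u,\cdot)\,d(P-P').$$
*In particular, $S_3=4\mathbb Ep_3$.*

*(c) If the third moments of $P$ vanish, then for $u\in\mathcal C$,*
$$S_4(u)=3(1-\|\Sigma u\|^2)-\tfrac34\mathbb E(N^2-6Z^2N+5Z^4).$$

*Proof.* Put $D=1-S-\|u\|^2+\|u+z(M-Y)\|^2$ and consider the equations

$$\mathbb ED^{-1/2}=1,\qquad M=\mathbb E[YD^{-1/2}]. \tag{6.3}$$

Near $(u,z,S,M)=0$, the variable $D$ is bounded below uniformly in $Y$. Since all moments are finite, the equations are $C^\infty$. Their derivative in $(S,M)$ at the origin is $\operatorname{diag}(1/2,I)$. The implicit function theorem gives $S$ and $M$, both vanishing at $z=0$.

Write $(1-2zZ+z^2N)^{-1/2}=\sum_kr_kz^k$. Comparing coefficients in (6.3) gives

$$M_{k-1}=\mathbb E[Yr_{k-1}]+\cdots,\qquad \tfrac12S_k=\langle u,M_{k-1}\rangle-\mathbb Er_k+\cdots .$$

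The omitted terms are polynomial in $u$, in $S_l$ for $l<k$, and in $M_l$ for $l<k-1$. They involve only moments of order below $k$. This recursion proves that the coefficients are polynomials. It also gives $S_1=0$, $M_1=\Sigma u$ and $S_2=1-\sigma$.

In particular, $S>0$ near the origin when $z\ne0$. Let $v=(1-\|u\|^2-S)^{1/2}$ and $z>0$. The unit vector from $Y$ to $(u/z+M,v/z)$ is $D^{-1/2}(u+z(M-Y),v)$. By (6.3) its mean is $(u,v)$. This is the first-order condition for the quantile, so (6.2) holds.

The equations (6.3) are invariant under $(u,z)\mapsto(-u,-z)$ and under $(Y,M,z)\mapsto(-Y,-M,-z)$. This proves (a).

Applying $z\partial_z-1$ to $\sum p_kz^k$ gives $(k-1)p_k=Zr_{k-1}-r_k$. Together with the recursion, this proves (b). The formula for $S_3$ follows on taking $P'=P^-$.

In case (c), we have $S_2=S_3=0$ and $M_2=0$. Put $\sigma_2=\|\Sigma u\|^2$. Then $1-D=\sum d_lz^l$, where

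$$d_1=2Z,\quad d_2=-2-N,\quad d_3=2\langle\Sigma u,Y\rangle,\quad d_4=S_4-2\langle u,M_3\rangle-\sigma_2 .$$

The second equation of (6.3) at order three, and the first at order four, give

$$\langle u,M_3\rangle=\sigma_2-3-\tfrac32\mathbb EZ^2N+\tfrac52\mathbb EZ^4,$$

$$\tfrac12d_4+\tfrac38(8+\mathbb EN^2+8\sigma_2)-\tfrac{15}4(2+\mathbb EZ^2N)+\tfrac{35}8\mathbb EZ^4=0 .$$

Eliminating $\langle u,M_3\rangle$ proves (c). □

### 6.3 Moments on the Covariance Ellipsoid

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $\Sigma$, with orthonormal eigenvectors $\phi_i$. Note that $\lambda_1<1$.

**Lemma 3.** *Let $k\ge3$, and let $\nu$ be a finite signed measure on $\mathcal H$ with finite $k$th absolute moment. If $\int p_k(u,y)\,\nu(dy)=0$ for all $u\in\mathcal C$, then $F(u)=\int\langle u,y\rangle^k\nu(dy)$ vanishes identically.*

*Proof.* Let $n=\lfloor k/2\rfloor$, and let $(a)_j$ denote the rising factorial. The explicit formula for Gegenbauer polynomials gives

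$$p_k=\frac{2^k(-1/2)_k}{k!}\sum_{j=0}^n\alpha_jZ^{k-2j}N^j,\qquad \alpha_j=\frac{(-n)_j\,(n-k+1/2)_j}{j!\,(3/2-k)_j}.$$

Let $\Delta$ be the trace of the Hessian in $u$, and put $c_j=\alpha_j(k-2j)!/k!$. Apply the hypothesis at $u/\sqrt{\sigma(u)}$ and multiply by $\sigma(u)^{k/2}$. This gives the polynomial identity

$$TF=0,\qquad T=\sum_{j=0}^nc_j\sigma^j\Delta^j .$$

*Step 1: a dimension-free inequality.* Let $\ell_1\ge\cdots\ge\ell_d\ge0$ have sum one. On polynomials in $x\in\mathbb R^d$, define

$$T_0=\sum_jc_j\Big(\sum_i\sqrt{\ell_i}\,x_i^2\Big)^j\Big(\sum_i\sqrt{\ell_i}\,\partial_i^2\Big)^j .$$

Identify a homogeneous polynomial $g$ with its symmetric coefficient tensor, and use the Euclidean tensor norm. We claim that, for $\deg g\le k$,

$$\langle g,T_0g\rangle\ge\gamma_k(1-\ell_1)\|g\|^2, \tag{6.4}$$

where $\gamma_k>0$ depends only on $k$. Multiplying $g$ by a power of an extra variable with weight $\ell_{d+1}=0$ reduces the claim to $\deg g=k$.

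Let $\Pi_{ab}$ be the orthogonal projection that projects tensor positions $a,b$ onto the unit tensor $\operatorname{diag}(\sqrt{\ell_i})$. The projections $\Pi_{12},\Pi_{34},\dots,\Pi_{2n-1,2n}$ commute, so their sum $\mathcal N$ has spectrum in $\{0,\dots,n\}$. By the symmetry of $g$,

$$\langle g,T_0g\rangle=\sum_j\alpha_j\langle g,\Pi_{12}\cdots\Pi_{2j-1,2j}\,g\rangle=\langle g,\omega(\mathcal N)g\rangle,
\qquad \omega(a)=\sum_j\alpha_j\frac{\binom aj}{\binom nj}.$$

The Chu–Vandermonde identity states that $\sum_j\frac{(-a)_j(b)_j}{j!\,(c)_j}=\frac{(c-b)_a}{(c)_a}$. It yields

$$\omega(a)=\frac{(1-n)_a}{(3/2-k)_a}.$$

Thus $\omega(a)>0$ for $0\le a<n$, and $\omega(n)=0$. With $2\gamma_k=\min_{a<n}\omega(a)$, we obtain $\omega(\mathcal N)\ge2\gamma_k(I-\Pi_{12})$.

Since $k\ge3$, the projection $\Pi_{23}$ is defined, and direct contraction gives $\|\Pi_{12}\Pi_{23}\|\le\ell_1$. Using symmetry again,

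$$2\langle g,\Pi_{12}g\rangle=\langle g,(\Pi_{12}+\Pi_{23})g\rangle\le(1+\ell_1)\|g\|^2 .$$

This proves (6.4).

*Step 2: the remaining coordinates.* Fix a small $\eta>0$. Choose $d$, at most the rank of $\Sigma$, with $\delta=\sum_{i>d}\lambda_i\le\eta^2$. For $i\le d$, put $x_i=\lambda_i^{1/4}\langle u,\phi_i\rangle$. Let $u'$ be the component of $u$ orthogonal to $\phi_1,\dots,\phi_d$. Then $\sigma=\sigma_x+\sigma'$ and $\Delta=\Delta_x+\Delta'$, where

$$\sigma_x=\sum_{i\le d}\sqrt{\lambda_i}\,x_i^2,\qquad \Delta_x=\sum_{i\le d}\sqrt{\lambda_i}\,\partial_{x_i}^2,$$

and $\sigma',\Delta'$ involve only $u'$.

Take $\ell_i=\lambda_i/(1-\delta)$, so that $T_0=\sum_jc_j(1-\delta)^{-j}\sigma_x^j\Delta_x^j$. For small $\eta$, (6.4) bounds $T_0^{-1}$ in each degree at most $k$ by a constant $C_1$ depending only on $k$ and $\lambda_1$.

For a homogeneous polynomial $G$ on $\mathcal H$ of degree at most $k$, define

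$$\|G\|_*=\inf\int\|g_a\|\prod_{i=1}^{l(a)}\big(\eta^{-1/2}\|w_{a,i}\|\big)\,da .$$

The infimum is over representations $G=\int g_a(x)\prod_{i\le l(a)}\langle w_{a,i},u'\rangle\,da$ on $\sigma$-finite measure spaces, with $g_a$ homogeneous of degree $\deg G-l(a)$. The binomial theorem shows that $\|F\|_*<\infty$. Also, $\|G\|_*=0$ implies $G=0$.

Acting on representations gives three bounds in this norm.

- Multiplication by $\sigma_x$, and the operator $\Delta_x$, are bounded in terms of $k$ alone. This is because $\operatorname{diag}(\sqrt{\lambda_i})$ has Euclidean norm at most one.
- Multiplication by $\sigma'=\sum_{i>d}\lambda_i\langle\phi_i,u'\rangle^2$ has norm at most $\delta/\eta\le\eta$.
- The operator $\Delta'$ replaces two linear factors by an inner product, so it has norm at most $k^2\eta$.

Hence $T-T_0$ has norm at most $C_2\eta$, with $C_2$ depending only on $k$. The operator $T_0^{-1}$ acts only on the factors $g_a$, so its norm is at most $C_1$. Since $TF=0$,

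$$\|F\|_*\le C_1\|(T_0-T)F\|_*\le C_1C_2\eta\|F\|_* .$$

Taking $\eta$ small gives $F=0$. □

**Lemma 4.** *For a standardized $P\in\mathcal P$, the polynomials $S_3$ and $S_4$ do not both vanish identically on $\mathcal C$.*

*Proof.* Suppose that they do. By Lemmas 2(b) and 3, the third moments vanish. Lemma 2(c) then gives

$$\mathbb E(N^2-6Z^2N+5Z^4)=4(1-\|\Sigma u\|^2),\qquad u\in\mathcal C. \tag{6.5}$$

Write $Y=\sum_i\sqrt{\lambda_i}\,\chi_i\phi_i$, so that $\mathbb E\chi_i^2=1$ and $N=\sum_i\lambda_i\chi_i^2$. Put

$$\Lambda=1-\sum_i\lambda_i^2=\sum_{i\ne j}\lambda_i\lambda_j>0 .$$

First average (6.5) over $u=\phi_i/\sqrt{\lambda_i}$, with weights $\lambda_i$. This gives $5\mathbb E(\sum_i\lambda_i\chi_i^4-N^2)=4\Lambda$, that is,

$$\tfrac52\sum_{i\ne j}\lambda_i\lambda_j\mathbb E(\chi_i^2-\chi_j^2)^2=4\Lambda .$$

Next average (6.5) over all signs in $u=(\sum_{i\le d}\lambda_i)^{-1/2}\sum_{i\le d}\pm\phi_i$, and let $d$ increase to the rank of $\Sigma$. The sign averages of $Z^2$ and $Z^4$ tend to $N$ and $N^2+2\sum_{i\ne j}\lambda_i\lambda_j\chi_i^2\chi_j^2$. They are dominated by multiples of $N$ and $N^2$. Hence

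$$10\sum_{i\ne j}\lambda_i\lambda_j\mathbb E\chi_i^2\chi_j^2=4\Lambda .$$

Adding the two identities gives

$$\tfrac52\sum_{i\ne j}\lambda_i\lambda_j\mathbb E(\chi_i^2+\chi_j^2)^2=8\Lambda .$$

By Jensen's inequality the left side is at least $10\Lambda$, a contradiction. □

For the rest of this section, fix pairwise distinct standardized laws $P_0,\dots,P_m\in\mathcal P$, with $m\ge0$. Let $\mathcal L$ consist of these laws and their reflections. The symbols $\Sigma,\sigma,\mathcal C$ now refer to $P_0$. For $P\in\mathcal L\setminus\{P_0\}$, let $k(P)\ge2$ be the lowest order at which the moments of $P$ and $P_0$ differ.

Call $\xi\in\mathcal C$ *good* if both of the following hold:

$$\big(S_2^P(\xi),S_3^P(\xi),S_4^P(\xi)\big)\ne(0,0,0)\quad\text{for all }P\in\mathcal L, \tag{6.6}$$

$$S^P_{k(P)}(\xi)\ne S^{P_0}_{k(P)}(\xi)\quad\text{for all }P\in\mathcal L\setminus\{P_0\}. \tag{6.7}$$

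**Lemma 5.** *For every unit vector $e$, there is a good $\xi$ with $\langle\xi,e\rangle\ne0$. For all but finitely many unit vectors $e$, there is also a good $\xi$ with $\langle\xi,e\rangle=0$.*

*Proof.* The difference in (6.7) does not vanish identically on $\mathcal C$. For $k(P)\ge3$, this follows from Lemmas 2(b) and 3. For $k(P)=2$, it holds because a quadratic form equal to one on $\mathcal C$ must equal $\sigma$.

If $P$ has covariance different from $\Sigma$, then (6.7) implies (6.6). If its covariance is $\Sigma$, Lemma 4 shows that $S_3^P$ or $S_4^P$ is not identically zero on $\mathcal C$.

It therefore suffices to avoid the zeros of finitely many polynomials $f$, each even or odd, and none identically zero on $\mathcal C$. For large $D$ of the same parity as $f$, the expression $\sigma(u)^{D/2}f(u/\sqrt{\sigma(u)})$ is a nonzero polynomial. Let $\Phi$ be the product of these polynomials and $\sigma$. Whenever $\Phi(u)\ne0$, the point $u/\sqrt{\sigma(u)}$ is good.

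The polynomial $\Phi(u)\langle u,e\rangle$ is nonzero, which proves the first claim. By restriction to finite-dimensional subspaces, $\Phi$ vanishes identically on at most $\deg\Phi$ hyperplanes. This proves the second. □

### 6.4 Critical Values

Fix a good $\xi$, a unit vector $e$, and $\kappa\in\{0,1,2\}$. For $P\in\mathcal L$, define formal series in $z$ by

$$u=(1-t)\xi+\kappa s_Pe,\qquad s_P=\sum_kS_k^P(u)z^k,\qquad y_P=\frac{\langle u,e\rangle}z+\sum_k\langle M_k^P(u),e\rangle z^k. \tag{6.8}$$

The first two equations determine $s_P\in\mathbb R[t][[z]]$ recursively. We write $s_j,y_j$ for $s_{P_j},y_{P_j}$. Primes denote $\partial_z$, and the argument $t$ is usually omitted.

By (6.8) and Lemma 2, we have $s_{P^-}(z)=s_P(-z)$ and

$$s_P=(1+O(z^2))\sum_kS_k^P((1-t)\xi)z^k=q_P(t)z^2+O(z^3), \tag{6.9}$$

where $q_P(t)=1-(1-t)^2\langle\xi,\Sigma_P\xi\rangle$. Here $O(z^l)$ denotes an element of $z^l\mathbb C[[t,z]]$. For $P\ne P_0$, Lemma 2(b) and (6.7) give

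$$s_P-s_0=\gamma(t)z^{k(P)}+O(z^{k(P)+1}),\qquad\gamma(0)\ne0. \tag{6.10}$$

By (6.6), the series $s_P$ at $t=0$ has a leading term $\beta_Pz^{n_P}$, with $\beta_P\ne0$. This term does not depend on $\kappa$. If $\Sigma_P\ne\Sigma$, then $n_P=2$. If $\Sigma_P=\Sigma$, then $n_P\in\{3,4\}$ and $q_P=q:=2t-t^2$.

Let $\mathbb K$ be the algebraically closed field of complex Puiseux series in $t$, with its valuation $\operatorname{ord}$. Write $a\sim b$ if $\operatorname{ord}(a/b-1)>0$. A series in $\mathbb C[[t,z]]$ can be evaluated at any $z\in\mathbb K$ of positive order. A *critical point* of $s_P$ means a nonzero root of $s_P'$ of positive order.

**Lemma 6.** *(a) The series $s_0$ has a critical point. Every critical point $\zeta$ satisfies $s_0(\zeta)\ne0$ and $s_0''(\zeta)\ne0$.*

*(b) Let $\zeta$ and $\tilde\zeta$ be critical points of $s_0$ and $s_P$, where $P\in\mathcal L$. If $s_P(\tilde\zeta)=s_0(\zeta)$, then $(P,\tilde\zeta)$ equals $(P_0,\zeta)$ or $(P_0^-,-\zeta)$.*

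*(c) If $\langle\xi,e\rangle\ne0$ and $\kappa=0$, then $y_0'(\zeta)\ne0$ at every critical point of $s_0$. If $\langle\xi,e\rangle=0$, then $y_0'(\zeta)\ne0$ for some $\kappa\in\{1,2\}$ and some critical point $\zeta$ of $s_0$.*

*Proof.* (a) If $n_P=2$, then $s_P'/z$ is a unit, so $s_P$ has no critical point. If $n=n_P\in\{3,4\}$, the Newton polygon of $s_P'/z$ shows that there are exactly $n-2$ critical points. They are pairwise inequivalent under $\sim$, and each satisfies

$$\zeta^{n-2}\sim-\frac{2q}{n\beta_P},\qquad s_P(\zeta)\sim\Big(1-\frac2n\Big)q\zeta^2,\qquad s_P''(\zeta)\sim-2(n-2)q. \tag{6.11}$$

For $n=4$, the cubic term is negligible here because its coefficient is divisible by $t$. This proves (a).

Now let $n=n_{P_0}$, fix a critical point $\zeta$ of $s_0$, and put $F(w)=s_0(\zeta w)/\zeta^n$. The coefficients of $F$ have nonnegative orders tending to infinity. Moreover, $F'(1)=0$ and $\operatorname{ord}F''(1)=0$. For $w\sim1$, Taylor's formula therefore gives

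$$\operatorname{ord}F'(w)=\operatorname{ord}(w-1),\qquad\operatorname{ord}\{F(w)-F(1)\}=2\operatorname{ord}(w-1). \tag{6.12}$$

(b) By (6.11), a critical value of $s_P$ has order $1+2/(n_P-2)$. Equality of the critical values thus gives $n_P=n$, and then $\tilde\zeta\sim\pm\zeta$. Replacing $(P,\tilde\zeta)$ by $(P^-,-\tilde\zeta)$ if necessary, assume that $w=\tilde\zeta/\zeta\sim1$. Then (6.11) gives $\beta_P=\beta_{P_0}$.

Suppose that $P\ne P_0$. The leading terms at $t=0$ agree, so (6.10) forces $k(P)>n$. Define $G(\cdot)=(s_P-s_0)(\zeta\,\cdot)/\zeta^n$. By (6.10), both $G(w)$ and $G'(w)$ have order

$$d=(k(P)-n)\operatorname{ord}\zeta\in(0,\infty).$$

Since $\tilde\zeta$ is critical, $F'(w)=-G'(w)$. By (6.12), $F(w)-F(1)$ has order $2d$. But equality of the critical values means $F(w)-F(1)=-G(w)$, which has order $d$. This contradiction shows that $P=P_0$. Equivalent critical points coincide, so $\tilde\zeta=\zeta$.

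(c) Write $M_e=\sum_k\langle M_k^{P_0},e\rangle z^k$. At a critical point, the vector $u$ in (6.8) has zero derivative. Hence

$$y_0'(\zeta)=-\frac{\langle u_*,e\rangle}{\zeta^2}+(\partial_zM_e)(u_*,\zeta),\qquad u_*=(1-t)\xi+\kappa s_0(\zeta)e. \tag{6.13}$$

If $\langle\xi,e\rangle\ne0$, the first term has negative order and the second has nonnegative order. Their sum is nonzero.

Suppose that $\langle\xi,e\rangle=0$. By (6.11), we may choose critical points $\zeta_{(1)}\sim\zeta_{(2)}$ for $\kappa=1$ and $\kappa=2$. By (6.9), the two versions of $s_0$ differ by a factor $1+O(z^2)$. After the rescaling that defines $F$, their difference therefore has coefficients of order at least $2\operatorname{ord}\zeta_{(1)}\ge1$. The first identity in (6.12) gives $\operatorname{ord}(\zeta_{(2)}/\zeta_{(1)}-1)\ge1$, and so $\operatorname{ord}(\zeta_{(2)}-\zeta_{(1)})>1$.

Both critical values have order at least two. The two values of the second term in (6.13) therefore differ by an element of order greater than one. The first term is $\sim-\kappa(1-2/n)q$. Thus the two values of $y_0'$ differ by an element of order exactly one, and they cannot both vanish. □

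### 6.5 Absence of Relations

Write $\bar y_j=\langle\bar Q_{P_j},e\rangle$, a function on $\mathbb B^+$.

**Lemma 7.** *(a) For every unit vector $e$, the function $\bar y_0$ is not an affine function of $\bar y_1,\dots,\bar y_m$.*

*(b) For all but finitely many unit vectors $e$, there is no $C^\infty$ function $\Psi$ near $0\in\mathbb R^m$ such that $\bar y_0=\Psi(\bar y_1,\dots,\bar y_m)$ wherever $(\bar y_0,\dots,\bar y_m)$ is sufficiently close to zero.*

*Proof.* Suppose that $\bar y_0=\Psi(\bar y_1,\dots,\bar y_m)$ as in (a) or (b). Use Lemma 5 to choose a good $\xi$. In case (a), take $\langle\xi,e\rangle\ne0$ and $\kappa=0$. In case (b), take $\langle\xi,e\rangle=0$ and $\kappa$ as in Lemma 6(c). In both cases, fix a critical point $\zeta$ of $s_0$ with $y_0'(\zeta)\ne0$, and put $s_*=s_0(\zeta)$.

*Step 1: a formal identity.* For real $t$ near $1$ and small $\epsilon>0$, consider the index

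$$u=(1-t)\xi+\kappa\epsilon^2e,\qquad v=(1-\|u\|^2-\epsilon^2)^{1/2}.$$

The function $S^{P_j}(u,z)/z^2$ is smooth and positive near the origin. Hence $S^{P_j}(u,z)=\epsilon^2$ has a positive solution $z$ that extends smoothly to $\epsilon=0$. Its Taylor series

$$z_j=q_{P_j}^{-1/2}\epsilon+\cdots$$

solves $s_j(z_j)=\epsilon^2$ and has coefficients in $\mathbb R[t,q_{P_j}^{-1/2}]$.

By (6.2), $\bar y_j(u,v)$ has the asymptotic expansion $y_j(z_j)$. In case (b), each $y_j$ is divisible by $z$, so all the scores tend to zero. Comparing expansions gives

$$y_0(z_0)=\widehat\Psi\big(y_1(z_1),\dots,y_m(z_m)\big), \tag{6.14}$$

where $\widehat\Psi$ is the Taylor series of $\Psi$ at zero. No convergence is needed.

The coefficients in (6.14) are germs at $t=1$, and lie in the finite extension of $\mathbb C(t)$ generated by the $q_{P_j}^{1/2}$. Embed this field in $\mathbb K$ over $\mathbb C(t)$. Then (6.14) holds in $\mathbb K((\epsilon))$. Differentiate in $\epsilon$, use $s_j'(z_j)\,dz_j/d\epsilon=2\epsilon$, and clear denominators:

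$$\sum_{j=0}^mc_j\,z_j^2y_j'(z_j)\prod_{l\ne j}z_l^2s_l'(z_l)=0. \tag{6.15}$$

Here $c_0=1$, and $c_j=-(\partial_j\widehat\Psi)(y_1(z_1),\dots,y_m(z_m))$ for $j\ge1$.

*Step 2: specialization at the critical point.* Let $B\subset\mathbb K[[\epsilon]]$ be the image of $\mathbb C[[t,s,\mathsf Z_0,\dots,\mathsf Z_m]]$ under $s\mapsto\epsilon^2$ and $\mathsf Z_j\mapsto z_j$. The elements $c_j$, $z_j^2y_j'(z_j)$ and $z_l^2s_l'(z_l)$ all lie in $B$.

By Weierstrass preparation, $s_j(\mathsf Z)-s$ is a unit times a monic polynomial $W_j(\mathsf Z)$ over $R=\mathbb C[[t,s]]$. Its lower coefficients lie in the maximal ideal of $R$. We have $W_j(z_j)=0$, and Weierstrass division shows that $B=R[z_0,\dots,z_m]$ is finite over $R$ (Lang, 2002, Chapter IV, §9).

Let $A\subset B$ be the image of $\mathbb C[[t,\mathsf Z_0]]$. It contains $R$, because $\epsilon^2=s_0(z_0)$. It is isomorphic to $\mathbb C[[t,\mathsf Z_0]]$, because $z_0$ has order one in $\epsilon$. Evaluation at $\zeta$ thus defines a homomorphism $\pi:A\to\mathbb K$.

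A homomorphism into an algebraically closed field extends to every integral ring extension (Lang, 2002, Chapter VII, §3). So $\pi$ extends to $B$. Put $\zeta_j=\pi(z_j)$. This is a root of $\pi W_j$, so it has positive order. Division by $W_j$ shows that $\pi(f(t,z_j))=f(t,\zeta_j)$ for every $f\in\mathbb C[[t,z]]$. In particular,

$$s_j(\zeta_j)=s_*\ne0,\qquad\text{and hence}\qquad\zeta_j\ne0 .$$

*Step 3: the reflected law.* At most one index $l\ge1$ has $P_l=P_0^-$. If there is one, we claim that the extension can be chosen with $\zeta_l\ne-\zeta$.

The element $w=-z_l$ satisfies $s_0(w)=\epsilon^2$ and $w=-z_0+O(\epsilon^2)$. It is therefore a root of

$$V(\mathsf Z)=W_0(\mathsf Z)/(\mathsf Z-z_0)\in A[\mathsf Z].$$

Let $V_1$ be the minimal polynomial of $w$ over the fraction field of $A$. Since $A$ is a unique factorization domain, $V_1$ lies in $A[\mathsf Z]$ and divides $V$ there. Also $A[w]\cong A[\mathsf Z]/(V_1)$. We may thus first extend $\pi$ to $A[w]$, sending $w$ to any root of $\pi V_1$, and then extend it to $B$.

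By Lemma 6(a), $\zeta$ is a root of $\pi W_0$ of multiplicity exactly two, so it is a simple root of $\pi V$. If $\deg V_1\ge2$, then $\pi V_1$ has a root other than $\zeta$, and we choose it. If $\deg V_1=1$, then $w=\iota(t,z_0)$ for some $\iota\in\mathbb C[[t,z]]$. Comparing lowest terms in $\epsilon$ gives $\iota=-z+O(z^2)$, so $\pi(w)\sim-\zeta$. In both cases $\pi(w)\ne\zeta$, which proves the claim.

*Step 4: conclusion.* Apply $\pi$ to (6.15). Every term with $j\ge1$ contains the factor $s_0'(\zeta)=0$. Therefore

$$\zeta^2y_0'(\zeta)\prod_{l\ge1}\zeta_l^2s_l'(\zeta_l)=0 .$$

Since $\zeta^2y_0'(\zeta)\ne0$, some $\zeta_l$ with $l\ge1$ is a critical point of $s_l$, with critical value $s_*$. As $P_l\ne P_0$, Lemma 6(b) forces $P_l=P_0^-$ and $\zeta_l=-\zeta$. This contradicts Step 3. □

## 7 Proofs of the Main Theorems

### 7.1 Proof of Theorem 1

*Proof.* By equivariance, we may assume that the laws are standardized. They are then pairwise distinct. Suppose that a nontrivial linear relation holds on $U$. At least one score has a nonzero coefficient in it.

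If $U=\mathbb B$, then (6.1) transfers the relation to $\bar{\mathbf y}$ on all of $\mathbb B^+$. Otherwise the laws are atomless, and (6.1) transfers it to a nonempty open subset of $\mathbb B^+$. By Lemma 1(b), it then holds throughout the connected set $\mathbb B^+$. Solving for a score with nonzero coefficient contradicts Lemma 7(a). □

### 7.2 Proof of Theorem 2

*Proof.* Take the $K$ standardized representatives of the shapes. Apply Lemma 7(b) with each of them in turn as $P_0$, and the others as $P_1,\dots,P_{K-1}$. Exclude the resulting finite set of vectors $e$.

Each coordinate of $\bar{\mathbf y}-\boldsymbol\mu$ is a positive multiple of the lifted score of the corresponding representative. By (6.2), $\bar{\mathbf y}(0,v)\to\boldsymbol\mu$ as $v\uparrow1$. By (6.1), it follows that $\boldsymbol\mu\in\overline{\mathbf y(\mathbb B)}$.

(a) Let $\mathcal M$ be the submanifold. In some neighbourhood $O$ of $\boldsymbol\mu$, it is relatively closed and is a smooth graph over $\dim\mathcal M$ of the coordinates. By (6.1), every value of $\bar{\mathbf y}$ in $O$ lies on this graph.

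If $\dim\mathcal M<K$, some shape is absent from the chosen coordinates. Near zero, the lifted score of its representative is then a smooth function of those of the other representatives. This contradicts Lemma 7(b).

(b) Let $\Omega$ be the interior of $\{(u,v)\in\mathbb B^+:\bar{\mathbf y}(u,v)\in\mathcal M\}$. It is nonempty by (6.1). At a limit point of $\Omega$ in $\mathbb B^+$, the value of $\bar{\mathbf y}$ lies in the closed set $\mathcal M$. Compose the local analytic equations of $\mathcal M$ with $\bar{\mathbf y}$. The resulting functions vanish on a nonempty open subset of a ball about that point, and hence on the whole ball by Lemma 1(b).

So $\Omega$ is open and closed in $\mathbb B^+$, and $\Omega=\mathbb B^+$. In particular, $\boldsymbol\mu\in\mathcal M$. The graph argument of (a) now applies. □

## 8 Proofs of Corollaries

### 8.1 Proof of Corollary 1

*Proof.* Since $\mathcal V$ is finite-dimensional, a function belongs to $\mathcal V$ exactly when it is annihilated by every finite combination $L$ of point evaluations that annihilates $\mathcal V$. Let $P_C$ be the standardized law of the shape class $C$. For any such $L$,

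$$L\,Q_e(\tau\mid\cdot)=L\langle\mu,e\rangle+\sum_CL(b\,\mathbb I_C)\,\langle Q_{P_C}(\tau),e\rangle ,$$

and only finitely many terms are nonzero. By Theorem 1, this expression vanishes on $U$ exactly when all its coefficients vanish. This proves the equivalence.

The functions $b\,\mathbb I_C$ are nonzero and have disjoint supports. Their number is therefore at most $\dim\mathcal V$. □

### 8.2 Proof of Corollary 2

*Proof.* We first show that shape classes are closed. Suppose that $a_n+b_n\mathcal E$ converges in law to a nondegenerate limit. Symmetrization shows that $b_n$ stays bounded away from zero and infinity. Tightness then places the $a_n$ in the difference of two compact sets. Passing to a subsequence shows that the limit has the shape of $\mathcal E$.

Consequently, a connected subset of $\mathcal X$ carrying finitely many shapes carries only one. Under (i), the conclusion now follows from Corollary 1.

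Under (ii), fix $x\in\mathcal X$ and a finite set $I\subset[0,1]$ containing $0$ and $1$. Among the given vectors $e$, choose one that is not exceptional in Theorem 2 for the laws $P_{\lambda x}$, $\lambda\in I$. The map

$$(\alpha,\vartheta)\mapsto\big(\alpha+f_e(\lambda\vartheta)\big)_{\lambda\in I}$$

is an embedding of $\mathbb R^2$, because the coordinates $\lambda=0,1$ give a smooth left inverse. Its image contains $\mathbf y(\mathbb B)$.

The image also contains the closure of $\mathbf y(\mathbb B)$. Indeed, the image is closed if $f_e$ is onto, and in any case its part with $\vartheta$ in a compact interval is closed. By Theorem 2(a), these laws have at most two shapes. Since $I$ is arbitrary, the segment from $0$ to $x$ carries at most two shapes, and hence one.

Under (iii), fix $x,x'\in\mathcal X$. Let $U_n$ be the set of $\tau$ for which

$$\lambda\mapsto Q_e(\tau\mid x+\lambda(x'-x))$$

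is a polynomial of degree at most $n$ on $(0,1/n]$. Each $U_n$ is relatively closed in $\mathbb B$, because scores are continuous in $\tau$. Their union is non-meagre, so some $U_n$ has an interior point.

By Corollary 1, only finitely many shapes occur for $\lambda\in[0,1/n]$, and hence only one. The shape is thus locally constant along every segment, and so constant on $\mathcal X$. □

### 8.3 Proof of Corollary 3

*Proof.* Write each quantile function as its mean plus a positive multiple of the standardized quantile function of its shape. Project the identity on any unit vector. By Theorem 1, the total coefficient of each shape is the same on both sides. That coefficient is positive exactly when the shape occurs.

Taking a single term on the right proves the necessity in the last assertion. Sufficiency follows from equivariance. □

## Bibliography

Chakraborty, A. and P. Chaudhuri (2014). The spatial distribution in infinite dimensional spaces and related quantiles and depths. *Annals of Statistics 42*, 1203–1231.

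Chakraborty, B. (2003). On multivariate quantile regression. *Journal of Statistical Planning and Inference 110*, 109–132.

Chaudhuri, P. (1996). On a geometric notion of quantiles for multivariate data. *Journal of the American Statistical Association 91*, 862–872.

Chowdhury, J. and P. Chaudhuri (2019). Nonparametric depth and quantile regression for functional data. *Bernoulli 25*, 395–423.

Girard, S. and G. Stupfler (2017). Intriguing properties of extreme geometric quantiles. *REVSTAT 15*, 107–139.

González-Sanz, A. and D. Konen (2026). Spatial depth characterizes probability measures. arXiv:2607.04375.

Koltchinskii, V. (1997). M-estimation, convexity and quantiles. *Annals of Statistics 25*, 435–477.

Konen, D. (2025). PDE characterization of geometric distribution functions and quantiles. *Bernoulli 31*.

Lang, S. (2002). *Algebra* (revised 3rd ed.). Springer.

Li, B., A. T. K. Wan, M. Yu, and Y. Zhou (n.d.). Supplement to "Function-on-function geometric quantile regression with a distributed extension".

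Singha, S., M. Kratz, and S. Vadlamani (2026). Extreme geometric quantiles under minimal assumptions, with a connection to Tukey depth. arXiv:2603.04347.

Yakowitz, S. J. and J. D. Spragins (1968). On the identifiability of finite mixtures. *Annals of Mathematical Statistics 39*, 209–214.

Yang, Y. and S. T. Tokdar (2017). Joint estimation of quantile planes over arbitrary predictor spaces. *Journal of the American Statistical Association 112*, 1107–1120.
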